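\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\pt}{\partial}
\newcommand{\vp}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\df}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Sharp Mixed Observability for a Class of Degenerate Hyperbolic Equations on a Cylinder}
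\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\pt_{tt}\vp-\pt_{\theta\theta}\vp-\pt_r(r^\alpha\pt_r\vp)=0$ on $\T\times(0,1)$, with $\alpha\in[0,2)$ and Neumann--Dirichlet boundary conditions. The normal derivative is observed on $F\times\{1\}$ and the velocity alone on $S\times(0,1)$, where $S,F\subset\T$ are measurable and $0<|S|<2\pi$. Put $L=2/(2-\alpha)$, and let $\ell$ be the length of the longest arc meeting $S$ in a null set. If $S$ has uniformly positive density at almost all points outside $F$, in particular if $F=\T$, then observability holds exactly when $T>\sqrt{\ell^2+4L^2}$. The density condition is necessary when $T\le4L$. For $F=\T$, $S=(-\delta,\delta)$ and $T>2\sqrt{\pi^2+L^2}$, the best constant has order $\delta^{-3}|\log\delta|^{-2}$ as $\delta\to0$. When $\T$ is replaced by a closed connected manifold $M$ and the whole top is observed, observability in time $T>2L$ is equivalent to observability of the wave equation on $M$ from $S$ in time $\sqrt{T^2-4L^2}$. These results strengthen an inequality of Yang and Zhong and correct its time threshold.
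\end{abstract}

\tableofcontents

\section{Introduction}\label{S1}

The subject of this paper is the recovery of the energy of a degenerate wave on a cylinder from a boundary measurement combined with an interior one. We ask how long one has to measure, on which sets, and at what cost. Such inequalities are dual to exact controllability \cite{Lions}. For smooth uniformly hyperbolic equations and open observation regions they are governed by the geometric control condition \cite{BLR}. Rough regions, and regions that some rays only touch, need finer arguments even without degeneracy; see \cite{BG,HPT,NWX}.

In one space dimension, degenerate waves were treated by spectral methods in \cite{Gueye} and by multipliers in \cite{ACL}. Our starting point is the work of Yang and Zhong \cite{YZ} on $\T\times(0,1)$ with diffusion matrix $\mathrm{diag}(1,r^\alpha)$, $\alpha\in[1,2)$. They bound the energy by the normal derivative on the whole top boundary, together with the solution and its full energy density on an open strip. They also expect that the circle can be replaced by a manifold without boundary. Observability estimates on rectangles with $\alpha\in(0,1)$ were later obtained by a Carleman estimate, for large times \cite{YZ2}, and by approximation of the domain \cite{YZhou}. For the isotropic matrix $r^\alpha I$, $\alpha\in(0,1)$, a failure of exact boundary controllability is proved in \cite{YGZ}. Spectral methods have recently given observability from the full boundary for gas giant metrics \cite{dHKT} and the sharp time for an inverse-square boundary potential in the ball \cite{Wei}. As far as we know, the minimal time, the admissible sets and the size of the constant in the mixed problem of \cite{YZ} have not been determined.

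We consider the equation
\begin{equation}\label{eq}
\begin{cases}
\pt_{tt}\vp-\Delta_\theta\vp-\pt_r(r^\alpha\pt_r\vp)=0,&\text{in }\Omega\times(0,T),\\
\vp=0,&\text{on }\Gamma\times(0,T),\\
r^\alpha\pt_r\vp=0,&\text{on }\Gamma^*\times(0,T),\\
\vp(0)=\vp^0,\ \pt_t\vp(0)=\vp^1,&\text{in }\Omega,
\end{cases}
\end{equation}
in the following setting.

\begin{assumption}[Setting and notation]
Let $\alpha\in[0,2)$ and $L=\int_0^1r^{-\alpha/2}\df r=2/(2-\alpha)$. Let $M$ be a smooth compact connected Riemannian manifold without boundary, of positive dimension. The main case is $M=\T=\R/2\pi\mathbb Z$. Put $\Omega=M\times(0,1)$, $\Gamma=M\times\{1\}$ and $\Gamma^*=M\times\{0\}$. The data lie in the space $H^1_\Gamma(\Omega;r^\alpha)\times L^2(\Omega)$ described in Section \ref{S2}, and the conserved energy is
\[
E(\vp)=\frac12\int_\Omega\big(|\pt_t\vp|^2+|\nabla_\theta\vp|^2+r^\alpha|\pt_r\vp|^2\big)\df\theta\df r.
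\]
For measurable sets $S,F\subset M$ we write $\omega=S\times(0,1)$ and
\begin{gather*}
\cB_F(\vp)=\int_0^T\!\!\int_F|\pt_r\vp(\theta,1,t)|^2\df\theta\df t,\qquad
\cI_S(\vp)=\int_0^T\!\!\int_\omega|\pt_t\vp|^2\df\theta\df r\df t,\\
\cI_S^*(\vp)=\int_0^T\!\!\int_\omega\big(|\vp|^2+|\pt_t\vp|^2+|\nabla_\theta\vp|^2+r^\alpha|\pt_r\vp|^2\big)\df\theta\df r\df t.
\end{gather*}
\end{assumption}

We are interested in the inequality
\begin{equation}\label{obs}
E(\vp)\le C\big[\cB_F(\vp)+\cI_S(\vp)\big]\quad\text{for all solutions of \eqref{eq}}.
\end{equation}
It implies the inequality
\begin{equation}\label{obs*}
E(\vp)\le C\big[\cB_F(\vp)+\cI^*_S(\vp)\big]\quad\text{for all solutions of \eqref{eq}},
\end{equation}
which is the one studied in \cite{YZ}, with $F=\T$, $S=(-4\delta_0,4\delta_0)$ and $\delta_0\in(0,\frac1{32})$.

For $S\subset\T$ of positive measure, let $\ell(S)\ge0$ be the largest length of a closed arc that meets $S$ in a null set, and put
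\[
T_S=\sqrt{\ell(S)^2+4L^2}.
\]
The two observation sets will be linked by the following density condition: there is $\gamma>0$ such that
\begin{equation}\label{dens}
|S\cap(\theta-\rho,\theta+\rho)|\ge\gamma\rho\quad\text{for a.e. }\theta\in\T\setminus F\text{ and all }\rho\in(0,1].
\end{equation}
It is void when $F=\T$.

\begin{theorem}\label{T1}
Let $M=\T$, and let $S,F\subset\T$ be measurable with $0<|S|<2\pi$.

(i) If \eqref{dens} holds and $T>T_S$, then \eqref{obs} holds.

(ii) If \eqref{obs}, or only \eqref{obs*}, holds, then $T>T_S$ and $|\T\setminus(S\cup F)|=0$. If in addition $T\le4L$, then \eqref{dens} holds.
\end{theorem}

For $\alpha\in[1,2)$ we have $L\ge2$, and hence $T_S^2<4\pi^2+4L^2<16L^2$. Also, if $S$ is a finite union of arcs, then \eqref{dens} holds as soon as $S\cup F$ has full measure. Theorem \ref{T1} therefore has the following consequences.

\begin{corollary}\label{C1}
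Let $M$, $S$ and $F$ be as in Theorem \ref{T1}.

(i) If $\alpha\in[1,2)$, then \eqref{obs} holds for every $T>T_S$ if and only if \eqref{dens} holds.

(ii) If $S$ is a finite union of arcs, then \eqref{obs} holds if and only if $|\T\setminus(S\cup F)|=0$ and $T>T_S$.
\end{corollary}

\begin{remark}
(1) For the strip of \cite{YZ}, it is enough to observe the velocity in the strip and the normal derivative on the part of the top outside the strip. No further part of the top of positive measure can be removed. The exact range of times is
\[
T>\sqrt{(2\pi-8\delta_0)^2+\frac{16}{(2-\alpha)^2}}.
\]
In \cite[Theorem 1.3]{YZ}, inequality \eqref{obs*} is asserted for $T>\sqrt2/(2-\alpha)$. Theorem \ref{T1} (ii) shows that this threshold is too small. The bound used there for the terms at $t=0,T$ omits the size of the factor $\theta-\pi$ in the multiplier.

(2) In the variable $x=Lr^{1/L}$, the principal part of \eqref{eq} is the flat wave operator on a cylinder of height $L$. The number $T_S$ is the length of a ray that goes from $\Gamma$ to $\Gamma^*$ and back while crossing the largest gap of $S$. Note that $S$ may have empty interior. Note also that when $S$ is an arc and $F=\T\setminus S$, the vertical rays at the ends of $S$ meet the interior of neither observation region.

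(3) If $T>4L$, $S\cup F$ has full measure and \eqref{dens} fails, Theorem \ref{T1} does not decide whether \eqref{obs} holds.
\end{remark}

The second theorem gives the exact order of the constants for a thin strip.

\begin{theorem}\label{T2}
Let $M=F=\T$, $S=(-\delta,\delta)$ with $0<\delta\le\frac12$, and $T>2\sqrt{\pi^2+L^2}$. The smallest constants $C(\delta)$ in \eqref{obs} and $C^*(\delta)$ in \eqref{obs*} satisfy
\[
C(\delta)\asymp\frac1{\delta^3|\log\delta|^2},\qquad C^*(\delta)\asymp\frac1\delta,
\]
where $\asymp$ denotes upper and lower bounds with constants depending only on $\alpha$ and $T$.
\end{theorem}

The third theorem treats a general cross-section. We say that $S$ \emph{observes $M$ in time $T_0$} if all finite energy solutions of $\pt_{tt}u=\Delta_\theta u$ on $M$ satisfy
\begin{equation}\label{obsM}
\|\nabla_\theta u(0)\|^2_{L^2(M)}+\|\pt_tu(0)\|_{L^2(M)}^2\le C\int_0^{T_0}\!\!\int_S|\pt_tu|^2\df\theta\df t.
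\end{equation}

\begin{theorem}\label{T3}
Let $F=M$, let $S\subset M$ have positive measure, and let $T>2L$. Then \eqref{obs} holds if and only if $S$ observes $M$ in time $\sqrt{T^2-4L^2}$.
\end{theorem}

The proofs use three ideas. The first is that $\cI_S$ decouples the radial modes and $\cB_M$ decouples the angular modes, so each observation can be made responsible for one sector of frequencies. This division goes back to Mehrenberger \cite{Meh} and was used for rectangular membranes in \cite{KM,KL2}. To reach the sharp time we apply it to spectral clusters, in the spirit of \cite{BZ,RTTT}. The second idea, which is the main new one, is a trace estimate on the rough set $\T\setminus F$ (Lemma \ref{L:local}). It is obtained by cutting off each radial mode at its own angular scale. The third is a balance between the exponential cost of observing an angular mode from the top and the polynomial cost of observing it from the strip. This produces the logarithm in Theorem \ref{T2}.

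Section \ref{S2} contains the spectral description of the solutions, a trace inequality and a localization lemma. Theorems \ref{T1} and \ref{T3} are proved in Section \ref{S3}, and Theorem \ref{T2} in Section \ref{S4}.

\section{Preliminary results}\label{S2}

We work with complex solutions. Taking real and imaginary parts shows that this does not change \eqref{obs} or \eqref{obs*}. An unlabelled norm is the Hilbert norm of the ambient space, usually an $L^2$ norm.

\subsection{Solution spaces and spectrum}

As in \cite{YZ}, $H^1_\Gamma(\Omega;r^\alpha)$ is the closure of the smooth functions on $\overline\Omega$ that vanish near $\Gamma$, for the squared norm $\int_\Omega(|u|^2+|\nabla_\theta u|^2+r^\alpha|\pt_ru|^2)$. Let $\cA$ be the self-adjoint operator associated with the form $\int_\Omega(|\nabla_\theta u|^2+r^\alpha|\pt_ru|^2)$ on this space. Equation \eqref{eq} means $\pt_{tt}\vp+\cA\vp=0$.

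Let $\nu=(\alpha-1)/(2-\alpha)\ge-\frac12$, and let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. The functions $\sqrt2J_\nu(j_kx)/J_\nu'(j_k)$ form an orthonormal basis of $L^2((0,1),x\df x)$, and $j_{k+1}-j_k\to\pi$; see \cite[Chapters XV and XVIII]{Watson}. Hence
\[
\phi_k(r)=\sqrt{\frac2L}\,\frac{r^{(1-\alpha)/2}J_\nu(j_kr^{1/L})}{J_\nu'(j_k)},\qquad k\ge1,
\]
is an orthonormal basis of $L^2(0,1)$. With $\mu_k=j_k/L$ we have
\begin{equation}\label{spec}
-(r^\alpha\phi_k')'=\mu_k^2\phi_k,\qquad\phi_k(1)=0,\qquad\phi_k'(1)=\sqrt{2/L}\,\mu_k,\qquad\mu_{k+1}-\mu_k\to\pi/L.
\end{equation}
Each $\phi_k$ is an entire function of $r^{2-\alpha}$, so it is bounded and $r^\alpha\phi_k'=O(r)$. Define $R$ by $R\phi_k=\mu_k\phi_k$. Then $\|Rz\|^2=\int_0^1r^\alpha|z'|^2\df r$ for finite combinations $z$ of the $\phi_k$.

Let $P=\sqrt{-\Delta_\theta}$, and let $(e_n)$ be an orthonormal basis of $L^2(M)$ with $Pe_n=\kappa_ne_n$. The products $e_n\phi_k$ belong to $H^1_\Gamma(\Omega;r^\alpha)$, as one sees by replacing $\phi_k(r)$ with $\phi_k(\max\{r,\e\})$ and letting $\e\to0$. Integration by parts shows that they are eigenfunctions of $\cA$. Thus $\Lambda=\cA^{1/2}$ has the eigenvalues $\la_{nk}=(\kappa_n^2+\mu_k^2)^{1/2}$, and the solutions of \eqref{eq} are
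\begin{equation}\label{sol}
\vp=\Lambda^{-1}\big(e^{it\Lambda}f^++e^{-it\Lambda}f^-\big),\qquad f^\pm=\sum_{n,k}f^\pm_{nk}e_n\phi_k\in L^2(\Omega).
\end{equation}
Writing $f=(f^+,f^-)$, we have $E(\vp)=\|f\|^2$. For finite sums,
\begin{equation}\label{tr}
\pt_r\vp(\theta,1,t)=\sqrt{\frac2L}\sum_{n,k}\frac{\mu_k}{\la_{nk}}\big(f^+_{nk}e^{i\la_{nk}t}+f^-_{nk}e^{-i\la_{nk}t}\big)e_n(\theta).
\end{equation}

We shall use Ingham's theorem \cite[Chapter 4]{KL}. If a family of real numbers $\la$ is $d$-separated and $I$ is a bounded interval, then $\int_I|\sum c_\la e^{i\la t}|^2\df t\le C\sum|c_\la|^2$, and the reverse inequality holds when $|I|>2\pi/d$. The constants depend only on $d$ and $|I|$. By Haraux's theorem (same reference), both inequalities persist, with other constants, when finitely many new frequencies are added. So \eqref{spec} gives
\begin{equation}\label{ing}
\int_I\Big|\sum_k\big(c_k^+e^{i\mu_kt}+c_k^-e^{-i\mu_kt}\big)\Big|^2\df t\asymp\sum_k\big(|c_k^+|^2+|c_k^-|^2\big)\quad\text{if }|I|>2L.
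\end{equation}

\subsection{The trace on the top boundary}

The next lemma is a Rellich-type inequality.

\begin{lemma}\label{L:rellich}
Let $V\in D(\cA)$, $\tau\in\R$ and $Y=(\cA-\tau^2)V$. Then
\begin{equation}\label{rel1}
\|\pt_rV\|^2_{L^2(\Gamma)}\le2\|\Lambda V\|^2+2\|Y\|\,\|\Lambda V\|.
\end{equation}
If $|\tau|\ge N\ge1$, then
\begin{equation}\label{rel2}
\|\pt_rV\|^2_{L^2(\Gamma)}\le7\big(N\tau^2\|V\|^2+N^{-1}\|Y\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $z$ be a finite combination of the $\phi_k$, let $\sigma\in\R$, and put $y=(R^2-\sigma)z$. Integrating by parts, with no contribution from $r=0$, we find
\[
2\operatorname{Re}\int_0^1y\,r\overline{z'}\df r=-|z'(1)|^2+(1-\alpha)\|Rz\|^2+\sigma\|z\|^2,\qquad
\int_0^1y\overline z\df r=\|Rz\|^2-\sigma\|z\|^2.
\]
Moreover $\|2rz'+z\|^2=4\|rz'\|^2-\|z\|^2\le4\|Rz\|^2$. Adding the two identities gives
\[
|z'(1)|^2\le2\|Rz\|^2+2\|y\|\,\|Rz\|.
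\]
We apply this to the $n$th angular coefficient of $V$, with $\sigma=\tau^2-\kappa_n^2$, and sum over $n$. This proves \eqref{rel1} for finite sums, and the general case follows by density.

The right-hand side of \eqref{rel1} is at most $3N\|\Lambda V\|^2+N^{-1}\|Y\|^2$. The spectral theorem gives $\|\Lambda V\|\le|\tau|\|V\|+\|Y\|/|\tau|$, and \eqref{rel2} follows.
\end{proof}

For a finite sum \eqref{sol} and $\chi\in C_c^\infty(\R)$, put
\begin{equation}\label{U}
U(\tau)=\int_\R e^{-i\tau t}\chi(t)\vp(t)\df t=\Lambda^{-1}\big(\widehat\chi(\tau-\Lambda)f^++\widehat\chi(\tau+\Lambda)f^-\big).
\end{equation}
Then $(\cA-\tau^2)U$ is the Fourier transform of $2\chi'\pt_t\vp+\chi''\vp$. By Plancherel's theorem,
\begin{equation}\label{Ub}
\int_\R\big(\|\Lambda U\|^2+\|(\cA-\tau^2)U\|^2\big)\df\tau\le C_\chi E(\vp).
\end{equation}
Together with \eqref{rel1}, this gives the hidden regularity estimate $\cB_M(\vp)\le C_TE(\vp)$. In particular, it is enough to prove \eqref{obs} and \eqref{obs*} for finite sums.

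\subsection{Localization in frequency}

Let $\cL$ be a self-adjoint operator with compact resolvent on a Hilbert space $X$. Let $B$ be a linear map from the span of its eigenvectors to another Hilbert space. We assume that $B$ annihilates no eigenvector, and that for each bounded interval $I$
\[
\cQ_I(f):=\int_I\|Be^{it\cL}f\|^2\df t\le C_{|I|}\|f\|^2.
\]
Then $\cQ_I$ extends continuously to $X$. We call $f$ \emph{$(s,D)$-localized} if it is a combination of eigenvectors with eigenvalues in $[s-D,s+D]$.

\begin{lemma}\label{L:abs}
Let $0<T'<T$. The inequality $\|f\|^2\le C\cQ_{(0,T)}(f)$ holds on $X$ under either of the following conditions.

(a) $\|f\|^2\le C\cQ_{(0,T')}(f)+C\|(1+|\cL|)^{-1}f\|^2$ for all $f\in X$.

(b) There is $c>0$ such that, for every $D>0$, there is $s_0$ for which $\cQ_{(0,T')}(f)\ge c\|f\|^2$ whenever $f$ is $(s,D)$-localized and $|s|\ge s_0$.
\end{lemma}

\begin{proof}
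(a) This is the compactness--uniqueness argument of \cite{BLR}. For $t\ge T'$, the spaces $\mathcal N_t=\{f:\cQ_{(0,t)}(f)=0\}$ are finite dimensional and nonincreasing in $t$. Hence $\mathcal N_{t_1}=\mathcal N_{t_2}$ for some $T'\le t_1<t_2\le T$. This space is invariant under $e^{it\cL}$ for $0\le t\le t_2-t_1$, and so under the whole group. It is therefore spanned by eigenvectors. Since $B$ annihilates none of them, $\mathcal N_T=\{0\}$.

Suppose that $\|f_j\|=1$ and $\cQ_{(0,T)}(f_j)\to0$. By (a) and the compactness of $(1+|\cL|)^{-1}$, a subsequence is Cauchy. Its limit is a unit vector of $\mathcal N_T$, which is impossible.

(b) Fix $\eta>0$ with $T'+2\eta<T$, and let $I=(\eta,T'+\eta)$. The group preserves norms and localization, so (b) also holds for $\cQ_I$. Take a real $\psi\in C_c^\infty(-1,1)$ with $\int\psi^2=1$. Put $\psi_s(\la)=D^{-1/2}\psi((\la-s)/D)$ and $\varrho=|\widehat\psi|^2/2\pi$, so that $\int\varrho=1$. By Plancherel's theorem,
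\[
\int_\R\psi_s(\la)\psi_s(\la')\df s=\int_\R\varrho(\sigma)e^{i(\la-\la')\sigma/D}\df\sigma.
\]
Expanding a finite sum $f$ in eigenvectors, we obtain
\[
\int_\R\cQ_I(\psi_s(\cL)f)\df s=\int_\R\varrho(\sigma)\cQ_{I+\sigma/D}(f)\df\sigma
\le\cQ_{(0,T'+2\eta)}(f)+C_{T'}\|f\|^2\int_{|\sigma|>\eta D}\varrho\df\sigma.
\]
Fix $D$ so large that the last term is at most $\frac c2\|f\|^2$. By (b), the left-hand side is at least $c\|f\|^2-c\|\one_{\{|\cL|\le s_0+D\}}f\|^2$. Thus (a) holds with $T'+2\eta$ in place of $T'$.
\end{proof}

We use this lemma in two situations, both with $|S|>0$.

For \eqref{obs}, we take $X=L^2(\Omega)^2$ and $\cL=\mathrm{diag}(\Lambda,-\Lambda)$. The vector $Bf$ consists of the restrictions of $\pt_t\vp(0)$ to $\omega$ and of $\pt_r\vp(0)$ to $F\times\{1\}$, with $\vp$ given by \eqref{sol}.

For \eqref{obsM}, we write $\pt_tu=e^{itP}g^++e^{-itP}g^-$, where $g^+\in L^2(M)$ and $g^-\in L^2(M)$ has mean zero. We take $\cL=\mathrm{diag}(P,-P)$ and $Bg=(g^++g^-)|_S$. The left-hand side of \eqref{obsM} is comparable to $\|g\|^2$.

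A nonzero eigenfunction of $\Delta_\theta$ vanishes only on a null set \cite{HS}. If an eigenfunction of $\cA$ vanishes on $\omega$, its coefficients along the $\phi_k$ are eigenfunctions of $\Delta_\theta$ vanishing on $S$, so they are zero. Hence in both situations $B$ annihilates no eigenvector. By complex conjugation, it is enough to check (b) for $s>0$, that is, for data with $f^-=0$ or $g^-=0$.

\section{Observability}\label{S3}

\subsection{Wave packets and necessary conditions}

We begin with the solutions that limit what can be observed.

\begin{lemma}\label{L:packet}
Let $a\in(0,1)$ and $b=\sqrt{1-a^2}$. Let $p(t)=\sum_mp_me^{i\pi mt/L}$ be a finite sum with $\sum|p_m|^2=1$. Let $g_j\in L^2(M)$ be unit vectors that are $(s_j,D)$-localized for $P$, where $D$ is fixed and $s_j\to\infty$. Then there are solutions $\vp_j$ with $E(\vp_j)=1$ and
\begin{align*}
\cI_S(\vp_j)&=\int_0^T\|e^{iatP}g_j\|^2_{L^2(S)}\df t+o(1),\\
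\cB_F(\vp_j)&=\frac{2b^2}L\int_0^T|p(bt)|^2\|e^{iatP}g_j\|^2_{L^2(F)}\df t+o(1).
\end{align*}
\end{lemma}

\begin{proof}
Choose $k_j$ with $\mu_{k_j}=bs_j/a+O(1)$, and for large $j$ set
\[
\vp_j=\Lambda^{-1}e^{it\Lambda}\Big(g_j\sum_mp_m\phi_{k_j+m}\Big).
\]
Let $|\kappa-s_j|\le D$, $\mu=\mu_{k_j+m}$ and $\la=(\kappa^2+\mu^2)^{1/2}$. Then $\la^2-(a\kappa+b\mu)^2=(b\kappa-a\mu)^2=O(1)$. By \eqref{spec}, uniformly over the modes of $\vp_j$,
\[
\la=a\kappa+b\mu_{k_j}+b\pi m/L+o(1),\qquad\kappa/\la\to a,\qquad\mu/\la\to b.
\]
The number of indices $m$ is fixed. The two formulas therefore follow from the orthonormality of the $\phi_k$ and from \eqref{tr}.
\end{proof}

If $p$ is a normalized Dirichlet kernel centred at $x_0$, then $|p|^2$ is a Fej\'er kernel. As its degree tends to infinity,
\begin{equation}\label{fejer}
\frac1{2L}|p(x)|^2\df x\rightharpoonup\sum_{m\in\mathbb Z}\delta_{x_0+2Lm}.
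\end{equation}

\begin{lemma}\label{L:ray}
Let $M=\T$ and assume \eqref{obs*}. There is $c>0$ with the following property. If $a\in(0,1)$, $t_0\in\R$, and none of the times $t_m=t_0+2Lm/\sqrt{1-a^2}$, $m\in\mathbb Z$, equals $0$ or $T$, then
\begin{equation}\label{ray}
\int_0^T\one_S(\theta+at)\df t+\sum_{0<t_m<T}\one_F(\theta+at_m)\ge c\quad\text{for a.e. }\theta.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{L:packet} to $g_j=e^{-ij\theta}g$, where $g$ is a trigonometric polynomial of norm one. For large $j$ all angular frequencies are negative, so $|e^{iatP}g_j(\theta)|=|g(\theta-at)|$. In $L^2(\Omega)$, uniformly in $t$,
\[
\vp_j=o(1),\qquad\pt_\theta\vp_j=-a\pt_t\vp_j+o(1),\qquad iR\vp_j=b\pt_t\vp_j+o(1).
\]
Since $\int_\omega r^\alpha|\pt_r\vp_j|^2=\int_\omega|R\vp_j|^2$, we get $\cI_S^*(\vp_j)=2\cI_S(\vp_j)+o(1)$. Let $j\to\infty$ in \eqref{obs*}, and then use \eqref{fejer} with $x_0=bt_0$. The function $t\mapsto\int_F|g(\theta-at)|^2\df\theta$ is continuous, so
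\[
1\le C\int_\T|g(\theta)|^2\Big[2\int_0^T\one_S(\theta+at)\df t+4b\sum_{0<t_m<T}\one_F(\theta+at_m)\Big]\df\theta.
\]
By density this holds for every unit vector $g\in L^2(\T)$. We obtain \eqref{ray} with $c=1/(4C)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1} (ii)]
Write $\ell=\ell(S)$.

{\it Step 1. The time.} Suppose that \eqref{obs*} holds for some $T\le T_S$. Then it holds for $T=T_S$, and we take this value. For $a\in(\ell/T,1)$ we have $2L/\sqrt{1-a^2}>T$, so $t_0$ can be chosen with no $t_m$ in $[0,T]$. By \eqref{ray} and continuity in $\theta$,
\[
\int_0^{aT}\one_S(\theta+y)\df y\ge ca\quad\text{for all }\theta.
\]
Let $a\downarrow\ell/T$. If $\ell>0$, every arc of length $\ell$ meets $S$ in positive measure, contrary to the definition of $\ell$. If $\ell=0$, Lebesgue's differentiation theorem gives $T\one_S\ge c$ a.e., contrary to $|S|<2\pi$. Hence $T>T_S$.

{\it Step 2. The covering property.} Fix $t_0$ such that $t_0+2L\mathbb Z$ avoids $0$ and $T$. Integrate \eqref{ray} over $Z=\T\setminus(S\cup F)$ and let $a\to0$. Translations are continuous in $L^1(\T)$, so the left-hand side tends to zero. Thus $|Z|=0$.

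{\it Step 3. The density condition.} Let $T\le4L$ and $t_0=T/2$. For every $a\in(0,1)$, the only $t_m$ in $[0,T]$ is $t_0$. Replace $\theta$ by $\theta-aT/2$ in \eqref{ray}. For a.e. $\theta\notin F$ we get
\[
\int_{-aT/2}^{aT/2}\one_S(\theta+y)\df y\ge ca,
\]
first for all rational $a\in(0,1)$, and then for all $a\in(0,1)$ by continuity. Since $T/2>L\ge1$, this gives \eqref{dens} with $\gamma=2c/T$.
\end{proof}

\subsection{Frequency decomposition}

In this subsection the whole top is observed.

\begin{proof}[Proof of Theorem \ref{T3}]
Put $T_0=\sqrt{T^2-4L^2}$.

{\it Step 1. Necessity.} Assume \eqref{obs}, and let $a\in(T_0/T,1)$. Then $bT<2L$. By \eqref{fejer}, we can choose $p$ so that $\int_0^T|p(bt)|^2\df t$ is arbitrarily small. Hence every sequence $(g_j)$ as in Lemma \ref{L:packet} satisfies
\[
\liminf_{j\to\infty}\int_0^{aT}\|e^{itP}g_j\|^2_{L^2(S)}\df t\ge\frac aC\ge\frac{T_0}{CT}=:3c.
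\]
Choose $a$ and $T'\in(0,T_0)$ with $aT-T'\le c$. The integrand is at most one, so the lower limit of the integral over $(0,T')$ is at least $2c$. Neither $c$ nor $T'$ depends on $D$ or on the sequence. Condition (b) of Lemma \ref{L:abs} is therefore satisfied on $M$, and \eqref{obsM} follows.

{\it Step 2. Two sectors of frequencies.} Conversely, assume \eqref{obsM}. Its integrand in time is bounded by its left-hand side, so \eqref{obsM} also holds for some time $T_1<T_0$. Choose $T'<T$ and $a,b>0$ such that
\[
aT'>T_1,\qquad bT'>2L,\qquad a^2+b^2<1.
\]
We verify condition (b) of Lemma \ref{L:abs} on $\Omega$. Let $f^-=0$, and let $f^+=\sum f_{nk}e_n\phi_k$ be $(s,D)$-localized. Below, the constants in $O(\cdot)$ may depend on $D$, but $c$ does not. For large $s$ we have $(s+D)^2<(2-a^2-b^2)s^2$. So every pair with $f_{nk}\ne0$ satisfies
\begin{equation}\label{sectors}
\mu_k^2\le(1-a^2)s^2\qquad\text{or}\qquad\kappa_n^2\le(1-b^2)s^2.
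\end{equation}

We need one elementary expansion. Let $x\ge0$ and $0\le y\le s$. Suppose that $\la=(x^2+y^2)^{1/2}\in[s-D,s+D]$ and $v=(1-y^2/s^2)^{1/2}\ge\min\{a,b\}$. Then $x^2-v^2s^2=\la^2-s^2=O(s)$ and $\la^2-(vx+y^2/s)^2=(y/s)^2(x-vs)^2$. Consequently
\begin{equation}\label{lin}
x=vs+O(1),\qquad\la=vx+y^2/s+O(1/s).
\end{equation}

{\it Step 3. The interior observation.} Let $k$ satisfy the first condition in \eqref{sectors}, and put $g_k=\sum_nf_{nk}e_n$. Use \eqref{lin} with $x=\kappa_n$ and $y=\mu_k$, so that $v\in[a,1]$. Since $vT'>T_1$, for large $s$
\[
\int_0^{T'}\big\|e^{it\sqrt{P^2+\mu_k^2}}g_k\big\|^2_{L^2(S)}\df t
=\int_0^{T'}\|e^{ivtP}g_k\|^2_{L^2(S)}\df t+O(1/s)\|g_k\|^2\ge c\|g_k\|^2.
\]
The interior observation on $(0,T')$ is the sum over all $k$ of the integrals on the left.

{\it Step 4. The boundary observation.} Let $n$ satisfy the second condition in \eqref{sectors}. Use \eqref{lin} with $x=\mu_k$ and $y=\kappa_n$. Then $v\in[b,1]$, $\la_{nk}=v\mu_k+\kappa_n^2/s+\e_k$ with $\e_k=O(1/s)$, and $\mu_k/\la_{nk}\ge b/2$ for large $s$. Put $c_k=\mu_kf_{nk}/\la_{nk}$. By the upper bound in \eqref{ing}, in the norm of $L^2(0,T')$,
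\[
\Big\|\sum_kc_ke^{iv\mu_kt}(e^{i\e_kt}-1)\Big\|\le\sum_{m\ge1}\frac{T^m}{m!}\Big\|\sum_kc_k\e_k^me^{iv\mu_kt}\Big\|\le O(1/s)\Big(\sum_k|c_k|^2\Big)^{1/2}.
\]
Since $vT'\ge bT'>2L$, the lower bound in \eqref{ing} now gives, for large $s$,
\[
\int_0^{T'}\Big|\sum_kc_ke^{i\la_{nk}t}\Big|^2\df t\ge c\sum_k|f_{nk}|^2.
\]
By \eqref{tr}, the boundary observation on $(0,T')$ is $2/L$ times the sum over all $n$ of the integrals on the left.

In view of \eqref{sectors}, Steps 3 and 4 give $\cQ_{(0,T')}(f)\ge c\|f\|^2$ with $c$ independent of $D$. Lemma \ref{L:abs} yields \eqref{obs}.
\end{proof}

\begin{corollary}\label{C:full}
If $M=F=\T$, $|S|>0$ and $T>T_S$, then \eqref{obs} holds.
\end{corollary}

\begin{proof}
By Theorem \ref{T3}, it is enough to show that $S$ observes $\T$ in every time larger than $\ell(S)$. This one-dimensional fact is not new (see \cite{NWX} for general space-time sets), and we include a short proof.

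Let $T'>\ell(S)$. The continuous function $\theta\mapsto\int_0^{T'}\one_S(\theta+t)\df t$ has a positive minimum $2c$. Let $g$ be $(s,D)$-localized with $s$ large, and let $n=\lfloor s\rfloor$. Then
\[
e^{itP}g(\theta)=e^{int}\big[e^{in\theta}g_1(\theta+t)+e^{-in\theta}g_2(\theta-t)\big],
\]
where $g_1,g_2$ are trigonometric polynomials of degree at most $D+1$ and $\|g_1\|^2+\|g_2\|^2=\|g\|^2$. In $\int_0^{T'}\|e^{itP}g\|^2_{L^2(S)}\df t$, the two square terms contribute at least $2c\|g\|^2$. The cross term is bounded by
\[
C_D\|g\|^2\max_{|m-2n|\le2D+2}|\widehat{\one_S}(m)|,
\]
which is at most $c\|g\|^2$ for large $s$ by the Riemann--Lebesgue lemma. We conclude by Lemma \ref{L:abs} (b).
\end{proof}

\subsection{Cut-off argument}

We now remove $\T\setminus F$ from the boundary observation. Assume \eqref{dens}, and let $K$ be the set of all $\theta$ such that $|S\cap(\theta-\rho,\theta+\rho)|\ge\gamma\rho$ for every $\rho\in(0,1]$. This set is closed and contains almost every point of $\T\setminus F$. By Corollary \ref{C:full}, we may assume that it is not empty.

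In general there is no smooth cut-off that equals one on $K$ and is supported in $S$. The next lemma replaces it.

\begin{lemma}\label{L:ext}
Let $q\ge1$, $\sigma\in(-\infty,q^2]$ and $u\in H^2(\T)$. There is $\widetilde u\in H^2(\T)$ with $\widetilde u=u$ on $K$ and
\[
q\|\widetilde u\|+\|\widetilde u''+\sigma\widetilde u\|\le C\big(q\|u\|_{L^2(S)}+\|u''+\sigma u\|\big),
\]
where $C$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
We may assume that $u$ is real. Put $y=u''+\sigma u$. If $\sigma<-q$, then $q\|u\|\le\|y\|$ by Fourier series, and we take $\widetilde u=u$. Otherwise set
\[
\xi=\max\{q,\sigma\}^{1/2},\qquad h=\xi/q.
\]
Then $h\le1$, $h\xi\ge1$ and $h^{-2}\le\xi/h=q$. Moreover, either $\sigma=\xi^2$, or else $|\sigma|\le\xi^2$ and $h\xi=1$.

{\it Step 1. A local estimate.} Let $\theta_0\in K$ and $I=(\theta_0-h,\theta_0+h)$. We claim that
\begin{equation}\label{ode}
\|u\|_{L^2(I)}+\xi^{-1}\|u'\|_{L^2(I)}\le C\big(\|u\|_{L^2(S\cap I)}+q^{-1}\|y\|_{L^2(I)}\big).
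\end{equation}
Let $G$ solve $G''+\sigma G=0$ with $G(0)=0$ and $G'(0)=1$. In both of the above cases, $|G|\le C/\xi$ and $|G'|\le C$ on $[-h,h]$. Hence $u_1(\theta)=\int_{\theta_0}^\theta G(\theta-x)y(x)\df x$ satisfies
\[
\|u_1\|_{L^2(I)}+\xi^{-1}\|u_1'\|_{L^2(I)}\le C\frac h\xi\|y\|_{L^2(I)}=\frac Cq\|y\|_{L^2(I)}.
\]

The difference $u_0=u-u_1$ solves $u_0''+\sigma u_0=0$ on $I$. Suppose that it is not zero. The function $u_0^2+\xi^{-2}(u_0')^2$ is constant in the first case. In the second case it varies by a bounded factor on $I$, by Gronwall's inequality. So it lies between $A^2$ and $CA^2$ for some $A>0$.

The interval $I$ splits into at most $Ch\xi$ intervals on which $u_0$ is monotone. For $\e\le\frac12$, we have $|u_0'|\ge\xi A/2$ wherever $|u_0|<\e A$. It follows that
\[
|\{\theta\in I:|u_0(\theta)|<\e A\}|\le Ch\xi\cdot\frac{4\e}\xi\le\frac{\gamma h}2,
\]
if $\e$ is small in terms of $\gamma$. Since $|S\cap I|\ge\gamma h$, we get $\|u_0\|^2_{L^2(S\cap I)}\ge\e^2A^2\gamma h/2$. Thus
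\[
\|u_0\|_{L^2(I)}+\xi^{-1}\|u_0'\|_{L^2(I)}\le C\|u_0\|_{L^2(S\cap I)}.
\]
Together with the bound for $u_1$, this proves \eqref{ode}.

{\it Step 2. The cut-off.} Let $W$ be the open $h/2$-neighbourhood of $K$. The intervals $I$ centred at the points of a maximal $h/2$-separated subset of $K$ cover $W$ and have bounded overlap. Summing the squares of \eqref{ode} gives
\[
\|u\|_{L^2(W)}+\xi^{-1}\|u'\|_{L^2(W)}\le C\big(\|u\|_{L^2(S)}+q^{-1}\|y\|\big).
\]
Choose $\zeta\in C_c^\infty(W)$ with $\zeta=1$ on $K$ and $|\zeta^{(j)}|\le Ch^{-j}$ for $j=0,1,2$. Put $\widetilde u=\zeta u$. Then $\widetilde u''+\sigma\widetilde u=\zeta y+2\zeta'u'+\zeta''u$, and the lemma follows from $h^{-2}\le\xi/h=q$.
\end{proof}

\begin{lemma}\label{L:local}
Let $U=\sum_ku_k(\theta)\phi_k(r)$ be a finite sum with $u_k\in H^2(\T)$. If $|\tau|\ge N\ge1$, then
\[
\int_K|\pt_rU(\theta,1)|^2\df\theta\le C\big(N\tau^2\|U\|^2_{L^2(\omega)}+N^{-1}\|(\cA-\tau^2)U\|^2\big),
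\]
where $C$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{L:ext} to each $u_k$, with $q=N|\tau|$ and $\sigma=\tau^2-\mu_k^2\le q^2$. Put $V=\sum_k\widetilde u_k\phi_k\in D(\cA)$. Then $\pt_rV=\pt_rU$ on $K\times\{1\}$. By the orthonormality of the $\phi_k$,
\[
q^2\|V\|^2+\|(\cA-\tau^2)V\|^2\le C\big(q^2\|U\|^2_{L^2(\omega)}+\|(\cA-\tau^2)U\|^2\big).
\]
Divide by $N$ and apply \eqref{rel2} to $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1} (i)]
Choose $T'\in(T_S,T)$, a compact interval $I\subset(0,T')$ with $|I|>T_S$, and $\chi\in C_c^\infty(0,T')$ with $\chi=1$ on $I$. Let $\vp$ be a finite sum \eqref{sol}, and let $\cQ$ be the form associated with the pair $(S,F)$. Corollary \ref{C:full}, applied on $I$, gives
\begin{equation}\label{almost}
E(\vp)\le C\cQ_{(0,T')}(f)+C\int_I\int_K|\pt_r\vp(\theta,1,t)|^2\df\theta\df t.
\end{equation}
Define $U$ by \eqref{U}, and let $N\ge1$. By Plancherel's theorem, the last integral is at most $\int_\R\int_K|\pt_rU(\tau)(\theta,1)|^2\df\theta\df\tau$.

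For $|\tau|\le N$, inequality \eqref{rel1} with the parameter zero and the rapid decay of $\widehat\chi$ give
\[
\|\pt_rU(\tau)\|_{L^2(\Gamma)}\le C\|\cA U(\tau)\|\le C_N\|\Lambda^{-1}f\|.
\]
For $|\tau|\ge N$ we use Lemma \ref{L:local}, the bound \eqref{Ub}, and
\[
\int_\R\tau^2\|U\|^2_{L^2(\omega)}\df\tau=2\pi\int_\R\|\pt_t(\chi\vp)\|^2_{L^2(\omega)}\df t\le C\cQ_{(0,T')}(f)+C\|\Lambda^{-1}f\|^2.
\]
Inserting these estimates in \eqref{almost}, we obtain
\[
E(\vp)\le CN\cQ_{(0,T')}(f)+\frac CNE(\vp)+C_N\|\Lambda^{-1}f\|^2,
\]
with $C$ independent of $N$. For large $N$ the middle term is absorbed. This is condition (a) of Lemma \ref{L:abs}, and \eqref{obs} follows.
\end{proof}

\section{The cost of a thin strip}\label{S4}

In this section $M=F=\T$, $S=(-\delta,\delta)$ and $T>2\sqrt{\pi^2+L^2}$. We drop the subscripts $S$ and $F$. Constants do not depend on $\delta$.

The even and odd parts of a solution in $\theta$ are orthogonal for each of $E$, $\cB$, $\cI$ and $\cI^*$. So we may treat one parity at a time. Accordingly, $e_n$ is the normalized $\cos n\theta$ or the normalized $\sin n\theta$, and $\kappa_n=n$. Direct integration gives
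\begin{equation}\label{trig}
\int_S\cos^2n\theta\df\theta\asymp\delta,\qquad\int_S\sin^2n\theta\df\theta\asymp\delta\min\{1,n\delta\}^2.
\end{equation}

\subsection{Low angular frequencies}

The next proof uses sidewise energy estimates, as in \cite{Zuazua}.

\begin{lemma}\label{L:low}
There is $C_0$ such that every solution of the form $\vp=e_n(\theta)z(r,t)$ satisfies $E(\vp)\le C_0e^{C_0n}\cB(\vp)$.
\end{lemma}

\begin{proof}
We may assume that $z=\sum_k(A_k^+e^{i\la_{nk}t}+A_k^-e^{-i\la_{nk}t})\phi_k$ is a finite sum. Let $I=(L,T-L)$ and $Z=\int_0^T\|Rz\|^2\df t$. Since $\la_{nk}\ge\mu_1$, the squared $L^2$ norm of the $k$th coefficient on either $I$ or $(0,T)$ is comparable to $|A_k^+|^2+|A_k^-|^2$, uniformly in $n$ and $k$. Hence
\[
E(\vp)\le C(n+1)^2Z,\qquad\int_0^T\|z\|^2\df t\le C\int_I\|z\|^2\df t.
\]
By \eqref{ing}, the energy of a solution of $\pt_{tt}y+R^2y=0$ is comparable to $\int_0^T|\pt_ry(1,t)|^2\df t$. Duhamel's formula for $\pt_{tt}z+R^2z=-n^2z$ therefore gives
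\begin{equation}\label{duh}
Z\le C\cB(\vp)+Cn^4\int_I\|z\|^2\df t.
\end{equation}

Put $x=Lr^{1/L}$, so that $\mathrm dx=r^{-\alpha/2}\df r$. From $z(1,t)=0$ we get
\[
|z(r,t)|^2\le\|Rz\|^2\int_r^1s^{-\alpha}\df s\le Lr^{-\alpha/2}\|Rz\|^2.
\]
Thus $\int_{\{x<\e\}}|z|^2\df r\le L\e\|Rz\|^2$. Take $\e=c(n+1)^{-4}$ with $c$ small. Then the region $x<\e$ is absorbed in \eqref{duh}, and
\begin{equation}\label{duh2}
Z\le C\cB(\vp)+Cn^4\int_\e^L\!\!\int_I|z|^2\df t\df x.
\end{equation}

In the variable $x$ the equation reads $z_{xx}-z_{tt}=n^2z-(L-1)z_x/x$. Define
\[
H(x)=\int_{L-x}^{T-L+x}\big(|z_t|^2+|z_x|^2+(n+1)^2|z|^2\big)\df t,\qquad\text{so that }H(L)=\cB(\vp).
\]
Differentiate $H$, and integrate the term $2\operatorname{Re}(\overline{z_t}z_{tx})$ by parts in $t$. The terms at the two endpoints are nonnegative, because $2|z_tz_x|\le|z_t|^2+|z_x|^2$. The equation then gives
\[
H'(x)\ge-2\Big(n+1+\frac{L-1}x\Big)H(x).
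\]
Hence $H(x)\le(L/\e)^{2L-2}e^{2L(n+1)}\cB(\vp)$ on $[\e,L]$. Inserting this in \eqref{duh2} proves the lemma.
\end{proof}

\subsection{High angular frequencies}

We need an Ingham inequality under a partial gap condition. It is a variant of the one in \cite{Meh}, with a buffer zone that makes the error small at a fixed time.

\begin{lemma}\label{L:partial}
Let $d>2\pi/T$ and $\beta>1$. There are $C$ and $\sigma_0$ with the following property. Let $\sigma\ge\sigma_0$, and let $y(t)=\sum c_\la e^{i\la t}$ be a finite sum with distinct real frequencies, of which those with $|\la|\ge\sigma$ are $d$-separated. Then
\[
\sum_{|\la|\ge\beta\sigma}|c_\la|^2\le C\int_0^T|y|^2\df t+C\sigma^{-4}\Big(\sum_{|\la|<\sigma}|c_\la|\Big)^2.
\]
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $T-2\eta>2\pi/d$. Take $\chi\in C_c^\infty(-\beta,\beta)$ equal to one on $[-1,1]$, and write $\chi(\la)=\int G(s)e^{i\la s}\df s$ with $G$ in the Schwartz class. Put
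\[
\widetilde y(t)=y(t)-\int_{-\eta}^\eta\sigma G(\sigma s)y(t+s)\df s=\sum m(\la)c_\la e^{i\la t}.
\]
Then $\|\widetilde y\|_{L^2(\eta,T-\eta)}\le C\|y\|_{L^2(0,T)}$, and $m(\la)=1-\chi(\la/\sigma)+O(\sigma^{-2})$ uniformly in $\la$. The part of $\widetilde y$ with $|\la|<\sigma$ is bounded pointwise by $C\sigma^{-2}\sum_{|\la|<\sigma}|c_\la|$. We apply Ingham's theorem on $(\eta,T-\eta)$ to the remaining part. Since $|m(\la)|\ge\frac12$ for $|\la|\ge\beta\sigma$ and large $\sigma$, the lemma follows.
\end{proof}

\begin{lemma}\label{L:high}
There are $C$ and $N_0$ such that, if $N_0\le N\le1/\delta$ and $\vp$ contains only angular modes $n>N$, then
\[
E(\vp)\le C\cB(\vp)+C\delta^{-3}N^{-2}\cI(\vp),\qquad E(\vp)\le C\cB(\vp)+C\delta^{-1}\cI^*(\vp).
\]
\end{lemma}

\begin{proof}
Choose $a>2\pi/T$ and $b>2L/T$ with $a^2+b^2<1$, and put $\beta=(2-a^2-b^2)^{1/2}>1$. Define
\[
\Sigma_1=\Big\{(n,k):\la_{nk}\ge\frac{\beta\mu_k}{\sqrt{1-a^2}}\Big\},\qquad
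\Sigma_2=\Big\{(n,k):\la_{nk}\ge\frac{\beta n}{\sqrt{1-b^2}}\Big\}.
\]
Every pair lies in $\Sigma_1\cup\Sigma_2$, since otherwise $(2-a^2-b^2)\la_{nk}^2<\beta^2\la_{nk}^2$. Let $\vp$ be a finite sum, and write $E_{nk}=|f_{nk}^+|^2+|f_{nk}^-|^2$.

{\it Step 1. The set $\Sigma_1$.} Fix $k$ and $\theta$, and put $\sigma=\max\{\mu_k/\sqrt{1-a^2},N/\beta\}$. The coefficient of $\phi_k$ in $\pt_t\vp$ has the time frequencies $\pm\la_{nk}$, $n>N$. If $\la_{nk}\ge\sigma$, convexity gives $\la_{n+1,k}-\la_{nk}\ge n/\la_{nk}\ge a$. At most $2\sigma$ frequencies have modulus below $\sigma$, and the pairs of $\Sigma_1$ with $n>N$ satisfy $\la_{nk}\ge\beta\sigma$. Lemma \ref{L:partial} with $d=a$ yields
\[
\sum_{n:(n,k)\in\Sigma_1}e_n(\theta)^2E_{nk}\le C\int_0^T\big|(\pt_t\vp(\theta,\cdot,t),\phi_k)\big|^2\df t+C\sigma^{-3}\sum_{n<\sigma}e_n(\theta)^2E_{nk}.
\]
Let $w=\delta$ in the even case and $w=\delta^3N^2\le\delta$ in the odd case. By \eqref{trig}, $cw\le\int_Se_n^2\df\theta\le Cwn^2$ for $n>N$. Integrating over $S$ and summing over $k$, we obtain
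\begin{equation}\label{Sig1}
\sum_{\Sigma_1}E_{nk}\le Cw^{-1}\cI(\vp)+CN^{-1}E(\vp).
\end{equation}
In the odd case we can also apply the argument to $\pt_\theta\vp$. This replaces $\sin n\theta$ by $(n/\la_{nk})\cos n\theta$, where $n/\la_{nk}\le1$ always and $n/\la_{nk}\ge a$ on $\Sigma_1$. Hence, for both parities, \eqref{Sig1} also holds with $\delta^{-1}\cI^*$ in place of $w^{-1}\cI$.

{\it Step 2. The set $\Sigma_2$.} Fix $d\in(2\pi/T,b\pi/L)$ and $n>N$, and put $\sigma=n/\sqrt{1-b^2}$. If $\la_{nk}\ge\sigma$, then $\mu_k\ge b\la_{nk}\ge bN$. By convexity and \eqref{spec}, for large $N_0$,
\[
\la_{n,k+1}-\la_{nk}\ge b(\mu_{k+1}-\mu_k)\ge d.
\]
At most $C\sigma$ frequencies have modulus below $\sigma$. We apply Lemma \ref{L:partial} to the coefficient of $e_n$ in \eqref{tr} and sum over $n$. This gives
\[
\sum_{\Sigma_2}E_{nk}\le C\cB(\vp)+CN^{-3}E(\vp).
\]
Adding the estimates of the two steps and increasing $N_0$ proves the lemma.
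\end{proof}

\subsection{Proof of Theorem \ref{T2}}

The constants $C(\delta)$ and $C^*(\delta)$ are positive and nonincreasing in $\delta$, and they are finite by Corollary \ref{C:full}. So it is enough to consider small $\delta$.

{\it Step 1. Upper bounds.} Let $N=\lfloor|\log\delta|/(2C_0)\rfloor$. Write $\vp=\vp_1+\vp_2$, where $\vp_1$ contains the modes $n\le N$ and $\vp_2$ the others. This decomposition is orthogonal for $E$ and for $\cB$. By Lemma \ref{L:low},
\[
E(\vp_1)\le C\delta^{-1/2}\cB(\vp).
\]
A trigonometric polynomial $g$ of degree at most $N$ satisfies $\|g\|^2_{L^2(S)}\le C\delta N\|g\|^2$. Therefore
\[
\cI(\vp_1)\le\cI^*(\vp_1)\le C\delta NE(\vp_1)\le C\cB(\vp).
\]
It follows that $\cI(\vp_2)\le2\cI(\vp)+C\cB(\vp)$, and likewise for $\cI^*$. Applying Lemma \ref{L:high} to $\vp_2$ and adding the bound for $E(\vp_1)$, we get $C(\delta)\le C\delta^{-3}|\log\delta|^{-2}$ and $C^*(\delta)\le C\delta^{-1}$.

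{\it Step 2. Lower bounds.} Let $m=\lceil2|\log\delta|\rceil$ and $n=Am$, where the integer $A$ will depend only on $\alpha$ and $T$. Since $\mu_k\le Ck$, there is $C_1=C_1(\alpha)$ such that
\[
0\le\la_{nk}-n\le\frac{\mu_k^2}{2n}\le\frac{C_1m}A\qquad\text{for }1\le k\le m+1.
\]
Choose a unit vector $(f_1,\dots,f_{m+1})$ that solves the $m$ linear equations
\[
\sum_{k=1}^{m+1}f_k\frac{\mu_k}{\la_{nk}}(\la_{nk}-n)^j=0,\qquad j=0,\dots,m-1.
\]
The solution
\[
\vp=\frac{\sin n\theta}{\sqrt\pi}\sum_{k=1}^{m+1}\frac{f_k}{\la_{nk}}e^{i\la_{nk}t}\phi_k(r)
\]
has energy one. By Taylor's formula and $m!\ge(m/e)^m$, for $0\le t\le T$,
\[
\Big|\sum_kf_k\frac{\mu_k}{\la_{nk}}e^{i(\la_{nk}-n)t}\Big|\le\frac{\sqrt{m+1}}{m!}\Big(\frac{C_1Tm}A\Big)^m\le\sqrt{m+1}\Big(\frac{eC_1T}A\Big)^m\le e^{-m},
\]
provided $A\ge2e^2C_1T$. Hence $\cB(\vp)\le C\delta^4$ by \eqref{tr}. By \eqref{trig},
\[
\cI(\vp)\le C\delta^3n^2\le C\delta^3|\log\delta|^2,\qquad\cI^*(\vp)\le C\delta.
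\]
Testing \eqref{obs} and \eqref{obs*} with this solution gives $C(\delta)\ge c\delta^{-3}|\log\delta|^{-2}$ and $C^*(\delta)\ge c\delta^{-1}$. \qed

\end{document}
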